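# The Phaseless Dimension: Sharp Sample Complexity of Regularized PhaseMax for Real and Complex Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized PhaseMax is a convex program that recovers a structured signal from magnitude-only measurements, given an initial estimate. Salehi, Abbasi and Hassibi located its phase transition to leading order for real Gaussian measurements and homogeneous regularizers satisfying a convergence assumption. They left the complex case open. We determine the number $N$ of Gaussian measurements needed for exact recovery for every phase-invariant convex regularizer, over both fields. The answer is governed by one parameter $\Delta$ of the descent cone, which we call the **phaseless dimension**. For an initial estimate of fixed quality, and in any ambient dimension, $N$ concentrates within $O(\sqrt\Delta)$ of $\Delta$ and $\mathbb EN=\Delta+O(\log\Delta)$. Inside the transition window, the success probability follows a Gaussian curve with an explicit variance. For complex measurements, $\mathbb EN=\Delta+1$ exactly, and we obtain the entire law of $N$. The proofs rest on an identity showing that each new measurement lowers the phaseless dimension by about one on average.

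## 1 Introduction

Many imaging devices record the magnitude of a linear measurement but not its phase. Reconstructing a signal from such data is the phase retrieval problem. When the signal is sparse, of low rank, or otherwise structured, one hopes to use far fewer measurements than the ambient dimension.

PhaseMax [2, 3] relaxes the magnitude equations to convex inequalities and maximizes the correlation with an initial estimate. Regularized PhaseMax, introduced by Salehi, Abbasi and Hassibi [1], adds a convex penalty that promotes structure.

Convex recovery from *linear* Gaussian measurements is understood in detail. For every regularizer, the transition lies at the statistical dimension of the descent cone, has a Gaussian profile, and is described by exact formulas [8, 9, 10]. This paper develops the corresponding theory for regularized PhaseMax.

### 1.1 Summary of contributions

- Theorem 1 gives a finite-sample threshold for exact recovery, for real and complex signals. It requires no homogeneity, no limiting assumption, and no relation between the threshold and the ambient dimension. It locates the mean sample size up to an additive logarithm.
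- Theorem 2 identifies the width and shape of the transition. In particular, the square-root window in Theorem 1 cannot be narrowed.
- Theorem 3 gives the mean and the generating function of the sample size in the complex case, with no error term.
- As an application, we find the sharp constant for sublinear sparsity.

### 1.2 Prior work

The closest result is Theorem 2 of [1]. It gives the critical value of $m/n$ for vanishing error as $n\to\infty$, assuming real measurements, an absolutely homogeneous regularizer, and uniform convergence of two Gaussian functionals. Without a regularizer, the leading-order threshold was found in [4] for real signals and in [5] for complex signals. These works use the Convex Gaussian Min-Max Theorem, which we do not use. Order-wise guarantees with regularization appear in [6, 7].

Han and Ren [11] prove a finite-sample transition for a convex cone cut by half-spaces with centered Gaussian normals. Our normals are instead aligned with the signal, so the position of the cone matters. Cones generated by such vectors are studied in fixed dimension in [12].

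We borrow several ideas. The reduction to cones follows [3, 5], and our function $p^2$ is the local form of the function $c_d$ in [1, 4]. Lemma 5 uses the small-ball method [13], as [7] does. Our normal approximation of a Gaussian functional follows [10, 14]. Theorem 3 is analogous to the generating-function formula for conic intrinsic volumes in [9].

## 2 Preliminaries

### 2.1 Problem setup

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and equip $\mathbb F^n$ with the real inner product $\langle u,v\rangle=\operatorname{Re}u^*v$. The vectors $a_1,a_2,\dots$ have independent standard normal real coordinates, and we observe $y_i=|a_i^*x_0|$. Regularized PhaseMax is

$$
\min_{x\in\mathbb F^n}\ L(x):=-\langle x_{\rm init},x\rangle+\lambda f(x)\quad\text{subject to}\quad |a_i^*x|\le y_i,\quad 1\le i\le m. \tag{1}
$$

Here $\lambda\ge0$, and $f:\mathbb F^n\to\mathbb R$ is convex and invariant under multiplication by scalars of modulus one. As in [1], $x_0$ and $x_{\rm init}$ do not depend on the measurement vectors. We normalize so that $\|x_0\|=1$ and $x_{\rm init}^*x_0\ge0$. We exclude the case $0\in\partial L(x_0)$, in which $x_0$ minimizes $L$ without any measurements.

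The quality of the initial estimate is

$$
\eta=\max_{v\in\partial L(x_0)}\frac{-\langle v,x_0\rangle}{\|v\|}.
$$

For $\lambda=0$, this is the cosine of the angle between $x_{\rm init}$ and $x_0$.

### 2.2 Background on convex analysis

Let $V=\mathbb R^n$ in the real case and $V=(\mathrm ix_0)^\perp$ in the complex case. Write $h=h_\parallel x_0+h_\perp$ for $h\in V$, with $h_\perp\in V_\perp:=V\cap x_0^\perp$. Throughout, $g$ and $g'$ are standard Gaussian vectors in $V_\perp$, and $\gamma$ is a standard normal scalar. The variable $\xi$ has the chi distribution with one degree of freedom in the real case and two in the complex case. These four variables are independent.

The aligned vectors $b_i=a_i\,(a_i^*x_0)/y_i$ are independent copies of

$$b=\xi x_0+g'\in V.$$

Define the descent cone, its successive sections, and a stopping time:

$$
T=\{h\in V:\langle v,h\rangle\le0\ \text{ for all }v\in\partial L(x_0)\},
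$$
$$
T_m=\{h\in T:\langle b_i,h\rangle\le0\ \text{ for } i\le m\},\qquad N=\inf\{m:T_m=\{0\}\}.
$$

**Lemma 1.** *Almost surely, $x_0$ is the unique minimizer of (1) for every $m\ge N$, and is not a minimizer for any $m<N$.*

If $\eta\le0$, then $-x_0\in T_m$ for all $m$ and recovery never occurs. We therefore assume $\eta>0$. The positive constants $c,C$ depend only on a lower bound for $\eta$.

The statistical dimension of $T$ is $d=\mathbb E\max_{h\in T}\{2\langle g+\gamma x_0,h\rangle-\|h\|^2\}$. Our parameter replaces the squared norm by a one-sided second moment.

**Definition 1** (Phaseless dimension). *Set*

$$
p(h)^2=\mathbb E\langle b,h\rangle_+^2,\qquad F(v)=\max_{h\in T}\{2\langle v,h\rangle-p(h)^2\},\qquad \Delta=\Delta(T)=\mathbb EF(g).
$$

*We write $\hat h(v)$ for the maximizer, which is unique by Lemma 2.*

The function $p$ is explicit. If $\varphi$ is the angle between $h$ and $-x_0$, then $p(h)^2=\omega(\varphi)\|h\|^2$, where

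$$
\omega(\varphi)=\frac{\varphi-\sin\varphi\cos\varphi}{\pi}\quad(\mathbb F=\mathbb R),\qquad
\omega(\varphi)=\frac{(1-\cos\varphi)^2}{2}\quad(\mathbb F=\mathbb C). \tag{2}
$$

To see this, write $(\gamma,\xi)=R(\cos\alpha,\sin\alpha)$, so that $\langle b,h\rangle$ has the law of $\|h\|R\sin(\varphi-\alpha)$. The angle $\alpha\in(0,\pi)$ is independent of $R$. Its density is $1/\pi$ or $\frac12\sin\alpha$, and $\mathbb ER^2$ is $2$ or $3$, respectively. In particular, $p(h)=(\|h\|+h_\parallel)/\sqrt2$ in the complex case.

## 3 Main Results

By Lemma 1, the probability of exact recovery from $m$ measurements is $\mathbb P(N\le m)$. Section 3.1 locates $N$, and Section 3.2 describes its distribution.

### 3.1 Finite-sample recovery condition

**Theorem 1** (Recovery threshold). *Over either field, for every $t>0$,*

$$
\mathbb P(|N-\Delta|\ge t)\le C\exp\Big(-\frac{ct^2}{\Delta+t}\Big),\qquad |\mathbb EN-\Delta|\le C\log(2+\Delta).
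$$

Order-wise optimality follows by comparing $\Delta$ with $d$.

**Corollary 1.** *Let $\varphi_0=\arcsin\eta$. Then $\Delta\le d/\omega(\varphi_0)$. If $f$ is absolutely homogeneous, then $\Delta\le\eta^2d/\omega(\varphi_0)$.*

*Proof.* A subgradient attaining $\eta$ makes angle $\pi/2-\varphi_0$ with $-x_0$. Hence every nonzero $h\in T$ has $\varphi\ge\varphi_0$, and $p(h)^2\ge\omega(\varphi_0)\|h\|^2$. Jensen's inequality in $\gamma$ gives the first bound.

If $f$ is homogeneous, every $v\in\partial L(x_0)$ satisfies $\langle v,x_0\rangle=L(x_0)<0$, so $x_0\in T$. For $h\in T$, the vector $\tilde h=h_\perp+(h_\parallel)_+x_0$ then lies in $T$. The ratio $\omega(\varphi)/\sin^2\varphi=\mathbb E(\gamma-\xi\cot\varphi)_+^2$ increases to $1/2$ on $(0,\pi/2]$, and $\omega\ge1/2$ on $[\pi/2,\pi]$. Thus $p(h)^2\ge\eta^{-2}\omega(\varphi_0)\|\tilde h\|^2$, while $\langle g,h\rangle=\langle g,\tilde h\rangle$. ∎

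For real signals, the second constant is the one in [1, Theorem 1]. Without homogeneity, the first constant is the best possible for exact recovery. Indeed, let $T$ be a circular cone of half-angle $\epsilon$ whose axis makes angle $\varphi_0+\epsilon$ with $-x_0$. Then $\Delta\ge(\sqrt d-1)^2/\omega(\varphi_0+2\epsilon)$ for large $n$, and $d\to\infty$ with $n$. This cone arises from $\lambda=1$, $x_{\rm init}=Mx_0$ and

$$f(x)=\max_{\pm}\max_{v\in\mathcal K}\{M\langle x_0,\pm x\rangle+\langle v,\pm x-x_0\rangle\},$$

where $\mathcal K$ is a compact convex base of the polar cone and $M$ is large.

### 3.2 Precise phase transition

Define

$$
K(h)=\frac{\operatorname{Var}(\langle b,h\rangle_+^2)}{p(h)^2}-4\|h_\perp\|^2,\qquad \sigma^2=\operatorname{Var}F(g)+\mathbb EK(\hat h(g)),
$$

with $K(0)=0$. Let $\Phi$ be the standard normal distribution function.

**Theorem 2** (Gaussian transition). *Over either field, consider any sequence of problems with $\eta$ bounded away from zero and $\Delta\to\infty$. Then $\sigma^2\asymp\Delta$, and*

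$$
\sup_m\Big|\mathbb P(N\le m)-\Phi\Big(\frac{m-\Delta}{\sigma}\Big)\Big|\longrightarrow0 .
$$

**Theorem 3** (Exact law for complex measurements). *Let $\mathbb F=\mathbb C$. Then*

$$\mathbb EN=\Delta+1 .$$

*More generally, for $\sqrt{1-\eta^2}<s\le1$, put $W_s=\max\{\langle g,h\rangle:h\in T,\ \|h\|+sh_\parallel\le1\}$. Then*

$$
\mathbb E\Big(\frac2{1+s}\Big)^{N-1}=\mathbb E\exp\Big(\frac{1-s^2}{2}\,W_s^2\Big)<\infty. \tag{3}
$$

Equation (3) specifies a convergent power series on an interval, so it determines the recovery probability for every $m$.

**[Geometric meaning]** The map $h\mapsto h_\perp/(1+h_\parallel)$ is stereographic projection of the unit sphere from $-x_0$. If $\mathcal S$ is the image of the unit vectors of $T$, then for complex signals

$$\mathbb EN=1+2\,\mathbb E\sup_{v\in\mathcal S}\langle g,v\rangle_+^2 .$$

**[Computing $\Delta$]** Let $p^\circ(v)=\sup\{\langle v,h\rangle:p(h)\le1\}$. The set $\{p\le1\}$ is a neighborhood of zero, and the polar of $T$ is generated by $\partial L(x_0)$. Convex duality therefore gives

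$$
\sqrt{F(g)}=\min_{t\ge0,\ v\in\partial L(x_0)}p^\circ(g-tv). \tag{4}
$$

Evaluating $p^\circ$ is a one-dimensional maximization by (2). In the complex case, $p^\circ(v)=\|v\|^2/(\sqrt2\,v_\parallel)$ for $v_\parallel>0$.

#### 3.2.1 Unstructured signal recovery

Let $\lambda=0$, and fix $\eta<1$. A unit vector of $T$ at angle $\varphi\le\pi/2$ has a component of at least $\eta\cos\varphi/\sqrt{1-\eta^2}$ along $(x_{\rm init})_\perp$. The rest of its orthogonal part can be aligned with $g$. Larger angles do no better than $\pi/2$, so

$$
\frac{\Delta}{\dim V}\longrightarrow\max_{\varphi_0\le\varphi\le\pi/2}\frac{1-\cos^2\varphi/(1-\eta^2)}{\omega(\varphi)} .
$$

In the real case, the maximum $\alpha$ solves $(\pi/\alpha)\cot(\pi/\alpha)=1-\eta^2$. In the complex case, $\Delta\sim4n/\eta^2$. These are the thresholds of [4] and [5].

#### 3.2.2 Sparse recovery

Let $f=\|\cdot\|_1$, and let $x_0$ have support $\Omega$ of size $k$. Put $u=(x_{\rm init})_\Omega-\lambda\operatorname{sign}(x_0)$. When $k=o(n)$, a limit for $m/n$ does not identify the threshold, but Theorem 1 does.

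**Corollary 2.** *Suppose that $k/n\to0$, $\|(x_{\rm init})_{\Omega^c}\|_\infty=o(\lambda)$ and $\|u\|\asymp\lambda\sqrt k$, and that $\langle u,x_0\rangle/\|u\|$ is bounded below by a positive constant. Then $N/\Delta\to1$ in probability, and*

$$\Delta\sim2\lambda^{-2}p^\circ(u)^2\log(n/k).$$

*For complex signals, this reads $\Delta\sim\dfrac{\|u\|^4}{\lambda^2\langle u,x_0\rangle^2}\log(n/k)$.*

## 4 Conclusion and Future Directions

The phaseless dimension plays the same role for regularized PhaseMax as the statistical dimension does for linear inverse problems. Our results concern noiseless Gaussian measurements and an independent initial estimate. Below the threshold, they show that $x_0$ is not a minimizer, but they do not quantify the error.

Two questions remain for real signals: whether the logarithm in Theorem 1 can be removed, and whether (3) has an analogue. The optimal dependence of the constants on $\eta$ is also open.

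## 5 Appendix

### 5.1 Basic tools

We use the following standard facts for functions $X,X'$ of $g$ whose indicated weak derivatives are square integrable.

- **(G1)** $\operatorname{Var}X\le\mathbb E\|\nabla X\|^2$. If $X$ is $C$-Lipschitz, then $\mathbb Ee^{c(X-\mathbb EX)^2}\le2$.
- **(G2)** $\operatorname{Cov}(X,X')=\int_0^1\mathbb E\langle\nabla X(tg+\sqrt{1-t^2}\,g'),\nabla X'(g)\rangle\,dt$.
- **(G3)** Let $\alpha_k$ be the squared $L^2$ norm of the $k$th Hermite component of $X$. With sums over $k\ge1$,
$$\operatorname{Var}X=\sum\alpha_k,\qquad \mathbb E\|\nabla X\|^2=\sum k\alpha_k,$$
$$\mathbb E\|\nabla^2X\|_{\rm HS}^2=\sum k(k-1)\alpha_k,\qquad \mathbb E(\operatorname{tr}\nabla^2X-\langle g,\nabla X\rangle)^2=\sum k^2\alpha_k.$$

*Proof of Lemma 1.* In the complex case, the subgradient inequality along $t\mapsto e^{\mathrm it}x_0$ shows that $\partial L(x_0)\subset V$. Over either field, $x_0+h$ is feasible exactly when $2y_i\langle b_i,h\rangle+|b_i^*h|^2\le0$ for all $i\le m$.

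Suppose $T_m=\{0\}$ and $x_0+h$ is feasible with $L(x_0+h)\le L(x_0)$. The projection of $h$ onto $V$ lies in $T_m$ and so vanishes. In the complex case this leaves $h=\mathrm itx_0$, and feasibility forces $t=0$. Thus $h=0$.

Conversely, $T$ has nonempty interior in $V$ because $0\notin\partial L(x_0)$. If $T_{m-1}$ has nonempty interior, then $T_m$ either has nonempty interior or equals $\{0\}$, unless $b_m$ lies on the boundary of the dual cone of $T_{m-1}$. That boundary is a null set. Hence for $m<N$ there is almost surely an interior point $h$ of $T_m$. It satisfies $L'(x_0;h)<0$ and $\langle b_i,h\rangle<0$ for all $i\le m$. So $x_0+\epsilon h$ is feasible and has smaller objective for small $\epsilon>0$. ∎

Let $\Gamma=\{h\in V:h_\parallel\ge-\sqrt{1-\eta^2}\,\|h\|\}$. The descent cone lies in $\Gamma$, as shown in the proof of Corollary 1. From now on, $T$ is **any closed convex cone contained in $\Gamma$**, so our estimates also apply to every $T_m$. For $|\theta|\le c$, define

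$$
Q_\theta=p^2-\tfrac\theta2K,\qquad F_\theta(v)=\max_{h\in T}\{2\langle v,h\rangle-Q_\theta(h)\},\qquad M_\theta(T)=\mathbb Ee^{\theta F_\theta(g)} .
$$

**Lemma 2** (Regularity). *For $|\theta|\le c$, the following hold.*

1. *The maximizer $\hat h_\theta(v)$ is unique and $C$-Lipschitz. Moreover, $\nabla F_\theta=2\hat h_\theta$ and $F_\theta=\langle v,\hat h_\theta\rangle=Q_\theta(\hat h_\theta)\asymp\|\hat h_\theta\|^2$.*
2. *$\sqrt{F_\theta}$ is the support function of $\{h\in T:Q_\theta(h)\le1\}$ and is $C$-Lipschitz.*
3. *$F_\theta=F+\frac\theta2K(\hat h)+O(\theta^2F)$.*
4. *We have*
$$\mathbb Ee^{2|\theta||F_\theta(g)-\Delta|}+\mathbb Ee^{2|\theta||F(g)-\Delta|}\le Ce^{C\theta^2\Delta},\qquad \mathbb E\frac{e^{\theta F_\theta(g)}}{1+F_\theta(g)}\le\frac{CM_\theta(T)}{1+\Delta}.$$

*Proof.* For $h\ne0$, we have $\nabla^2p^2(h)=2\mathbb E[b\otimes b\,\mathbf 1\{\langle b,h\rangle>0\}]$. On $\Gamma\setminus\{0\}$ this event has probability at least $c$. Every unit linear functional of $b$ has a uniformly bounded density and fourth moment. Therefore $cI\preceq\nabla^2p^2\preceq CI$ there.

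Hölder's inequality bounds the $j$th derivative of $\mathbb E\langle b,h\rangle_+^4$ by $C\|h\|^{4-j}$ in operator norm, for $j\le2$. The quotient rule then gives

$$\|\nabla^jK(h)\|\le C\|h\|^{2-j}\qquad(j=0,1,2;\ h\in\Gamma\setminus\{0\}). \tag{5}$$

Thus $Q_\theta$ is uniformly strongly convex on $T$. It is also homogeneous of degree two. These two properties give parts 1 and 2.

For part 3, evaluation at $\hat h$ gives the lower bound. For the upper bound, let $h\in T$ and $\delta=\|h-\hat h\|$. Then $2\langle v,h\rangle-p(h)^2\le F-c\delta^2$ and $|K(h)-K(\hat h)|\le C(\sqrt F+\delta)\delta$. Now maximize over $\delta$.

For part 4, note that $\Delta_\theta:=\mathbb EF_\theta=(1+O(\theta))\Delta$ by part 3. By (G1), $X=\sqrt{F_\theta}-\sqrt{\Delta_\theta}$ satisfies $\mathbb Ee^{cX^2}\le C$. The first bound follows from $2|\theta||F_\theta-\Delta|\le cX^2+C\theta^2\Delta$ and the same argument for $F$.

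The second bound is immediate on $\{F_\theta\ge\Delta_\theta/4\}$. The complement has probability at most $Ce^{-c\Delta}$. On it, $e^{\theta F_\theta}\le e^{2|\theta|\Delta_\theta}M_\theta(T)$ by Jensen's inequality, which suffices for small $|\theta|$. ∎

The next identity underlies all three theorems. Write $H=\{h:\langle b,h\rangle\le0\}$.

**Lemma 3** (Cutting identity). *Let $B\subset V$ be compact and convex with $0\in B$, and let $W_B$ be its support function. Put $W(u)=W_B(g-ux_0)$, and let $e(u)\in B$ be the corresponding maximizer of least norm. For every nondecreasing $C^1$ function $\psi$ on $[0,\infty)$,*

$$
\mathbb E\big[\psi(W_B(g))-\psi(W_{B\cap H}(g))\big]
=\mathbb E\int_0^\infty\frac{\psi'(\nu W(U))}{\nu}\Big(\frac{\xi e_\parallel(U)}\nu+\gamma\|e_\perp(U)\|-\mu W(U)\Big)_+d\mu,
$$

*where $\nu=\sqrt{1+\mu^2}$ and $U=\mu\xi/\nu$.*

*Proof.* The minimax theorem gives $W_{B\cap H}(g)=\inf_{\mu\ge0}W_B(g-\mu b)$. This function of $\mu$ is convex. Its derivative is almost everywhere $-\langle b,e\rangle$, where $e$ is the least-norm maximizer for $g-\mu b$. The difference on the left is therefore

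$$\int_0^\infty\psi'(W_B(g-\mu b))\,\langle b,e\rangle_+\,d\mu .$$

Fix $\mu$. The vectors $G=(g-\mu g')/\nu$ and $G'=(\mu g+g')/\nu$ are independent standard Gaussians in $V_\perp$, and $g-\mu b=\nu(G-Ux_0)$. Thus $e$ depends only on $(G,U)$, and $\langle G,e\rangle=W_B(G-Ux_0)+Ue_\parallel$. Since $g'=(G'-\mu G)/\nu$,

$$
\nu\langle b,e\rangle=\xi e_\parallel/\nu+\langle G',e\rangle-\mu W_B(G-Ux_0).
$$

Given $(G,\xi)$, the middle term has the law of $\gamma\|e_\perp\|$. Tonelli's theorem completes the proof. ∎

### 5.2 Proof of Theorem 1

The main step is the following estimate, proved in Section 5.3.

**Lemma 4** (Effect of one measurement). *For $|\theta|\le c$,*

$$
|\Delta(T)-\mathbb E\Delta(T\cap H)-1|\le\frac C{1+\Delta(T)},
$$
$$
\Big|\theta+\log\frac{\mathbb EM_\theta(T\cap H)}{M_\theta(T)}\Big|\le C|\theta|^3+\frac{C|\theta|}{1+\Delta(T)} .
$$

To sum these errors, put $S=\sum_{0\le m<N}(1+\Delta(T_m))^{-1}$.

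**Lemma 5.** *We have $\mathbb Ee^{cN}\le e^{C(1+\Delta)}$ and $\mathbb Ee^{cS}\le(2+\Delta)^C$.*

*Proof.* Let $\chi(t)=\min(t_+,1)$. For unit $h\in\Gamma$, we have $\mathbb E\chi(\langle b,h\rangle)\ge c_1>0$. Hence $N>m$ implies

$$Z:=\sup_{h\in T,\ \|h\|=1}\sum_{i\le m}\big[\mathbb E\chi(\langle b,h\rangle)-\chi(\langle b_i,h\rangle)\big]\ge c_1m .$$

Unit vectors $h\in T$ satisfy $\langle g,h\rangle\le C\sqrt{F(g)}$. Symmetrization and contraction therefore give $\mathbb EZ\le C\sqrt{m(1+\Delta)}$. By the bounded differences inequality, $\mathbb P(N>m)\le e^{-c_1^2m/2}$ for $m\ge C(1+\Delta)$. This proves the first claim.

Let $J=\lfloor\log_2(1+\Delta)\rfloor$. For $0\le j\le J$, let $m_j$ be the first $m$ with $1+\Delta(T_m)<2^{j+1}$, and set $m_{-1}=N$. Then $S\le\sum_j2^{-j}(m_{j-1}-m_j)$. The first claim applied to $T_{m_j}$, together with Jensen's inequality, gives

$$\mathbb E\big[e^{c2^{-j}(N-m_j)}\mid b_1,\dots,b_{m_j}\big]\le C.$$

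Successive conditioning yields $\mathbb Ee^{cS}\le C^{J+1}$. ∎

Summing the first estimate of Lemma 4 over $m<N$ gives

$$|\Delta-\mathbb EN|\le C\,\mathbb ES\le C\log(2+\Delta).$$

For the tail bound, let $\epsilon_j$ be the expression inside the absolute value in the second estimate of Lemma 4, evaluated at $T_j$. Then

$$M_\theta(T_{m\wedge N})\exp\sum_{j<m\wedge N}(\theta-\epsilon_j)$$

is a martingale. It is dominated by $\max(1,M_\theta(T))e^{C|\theta|N}$, which is integrable for small $|\theta|$. Since $M_\theta(\{0\})=1$, letting $m\to\infty$ gives

$$
\mathbb Ee^{\theta(N-\Delta)-\Xi_\theta}=\mathbb Ee^{\theta(F_\theta(g)-\Delta)},\qquad \Xi_\theta:=\sum_{j<N}\epsilon_j. \tag{6}
$$

We have $|\Xi_\theta|\le C|\theta|^3N+C|\theta|S$. Lemma 5, Cauchy–Schwarz and Jensen's inequality imply

$$
\mathbb Ee^{2|\Xi_\theta|}\le\exp\big(C|\theta|^3(1+\Delta)+C|\theta|\log(2+\Delta)\big)\le Ce^{C\theta^2\Delta}. \tag{7}
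$$

Combining (6), (7) and Lemma 2(4) by Cauchy–Schwarz, we obtain

$$\mathbb Ee^{\theta(N-\Delta)/2}\le Ce^{C\theta^2\Delta}\qquad(|\theta|\le c). \tag{8}$$

Chernoff's bound finishes the proof. ∎

### 5.3 Proof of Lemma 4

Apply Lemma 3 with $B=\{h\in T:Q_\theta(h)\le1\}$ and $\psi'(t)=2te^{\theta t^2}$. Let $I$ denote the integral over $\mu$, with $g,\xi,\gamma$ fixed. Abbreviate

$$W=W(0),\quad e=e(0),\quad\rho=\|e_\perp\|,\quad Y=\xi e_\parallel+\gamma\rho,\quad R=1+\xi+|\gamma| .$$

We claim that

$$
\Big|e^{-\theta W^2}I-2\int_0^{Y_+}e^{\theta(t^2-2t\xi e_\parallel)}(Y-t)\,dt\Big|\le\frac{CR^Ce^{C|\theta|R^2}}{1+W^2}. \tag{9}
$$

Note that $\|e(u)\|\le C$, that $W(\cdot)$ is $C$-Lipschitz, and that $U\le\xi$. The integrand of $I$ vanishes unless $\mu W(U)\le CR$.

*Case 1: $R\le cW$.* Here $W(U)\ge W/2$, so only $t:=\mu W\le CR$ contributes. On this range, $U=O(R^2/W)$. By Lemma 2, $W(u)e(u)=\hat h_\theta(g-ux_0)$ is $C$-Lipschitz in $u$. Hence

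$$|\nu^{-1}-1|+|W(U)/W-1|+\|e(U)-e\|\le CR^2/W^2 .$$

Since $F_\theta$ has a Lipschitz gradient, $W(U)^2=W^2-2UWe_\parallel+O(U^2)$. It follows that

$$\nu^2W(U)^2-W^2=t^2-2t\xi e_\parallel+O(R^4/W^2),$$

and both sides are $O(R^2)$. The positive part in the integrand equals $(Y-t)_++O(R^3/W^2)$. Substituting $\mu=t/W$ proves (9).

*Case 2: $R>cW$.* Now $1+W^2\le CR^2$, so it suffices to bound each term on the left of (9) by $CR^2e^{C|\theta|R^2}$. This is clear for the second term.

On the support of the integrand of $I$, we have $\nu^2W(U)^2\le CR^2$, and the positive part is at most $CR$. It remains to show that $\int W(U)\,d\mu\le CR$ over this support. For $\mu\le1$, use $W(U)\le CR$. For $\mu\ge1$, we have $|W(U)-W(\xi)|\le CR/\mu^2$, so the support lies in $\{\mu W(\xi)\le CR\}$. The integral of $W(\xi)+CR/\mu^2$ over that part of $[1,\infty)$ is at most $CR$. This proves (9).

We now average over $(\xi,\gamma)$, using that $R$ is sub-Gaussian. Suppose $W>0$, so that $Q_\theta(e)=1$. Expanding the exponential, the second term of (9) has mean

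$$\mathbb EY_+^2+\theta\,\mathbb E\big[\tfrac16Y_+^4-\tfrac23\xi e_\parallel Y_+^3\big]+O(\theta^2).$$

Gaussian integration by parts gives $\mathbb E\,\xi e_\parallel Y_+^3=\mathbb EY_+^4-3\rho^2\mathbb EY_+^2$. The equation $Q_\theta(e)=1$ gives

$$\mathbb EY_+^2=1+\tfrac\theta2\big(\mathbb EY_+^4-1-4\rho^2\big)+O(\theta^2).$$

The terms in $\mathbb EY_+^4$ and $\rho^2$ cancel, leaving $1-\theta/2+O(\theta^2)$. Therefore

$$
\mathbb E_{\xi,\gamma}I=e^{\theta F_\theta(g)}\Big[1-\frac\theta2+O\Big(\theta^2+\frac1{1+F_\theta(g)}\Big)\Big].
$$

By (9), this also holds when $W=0$. Average over $g$ using Lemma 2(4). For $\theta=0$, we obtain the first assertion. For $\theta\ne0$, we have $\theta\,\mathbb EI=M_\theta(T)-\mathbb EM_\theta(T\cap H)$, so

$$\frac{\mathbb EM_\theta(T\cap H)}{M_\theta(T)}=e^{-\theta}+O\Big(|\theta|^3+\frac{|\theta|}{1+\Delta}\Big).$$

Taking logarithms gives the second assertion. ∎

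### 5.4 Proof of Theorem 2

In this section, $F$ and $\hat h$ are evaluated at $g$. By Lemma 2, (5) and (G1), the quantities $\operatorname{Var}F$, $\operatorname{Var}K(\hat h)$ and $|\mathbb EK(\hat h)|$ are at most $C\Delta$.

*Step 1: the moment generating function.* Fix $t\in\mathbb R$ and let $\theta=t/\sqrt\Delta$. The first bound in (7) shows that $e^{-\Xi_\theta}\to1$ in $L^2$. By (8), $e^{\theta(N-\Delta)}$ is bounded in $L^2$. Lemma 2(3) gives

$$\theta(F_\theta-\Delta)=\theta(F-\Delta)+\tfrac12\theta^2\,\mathbb EK(\hat h)+o_{\mathbb P}(1),$$

and Lemma 2(4) gives uniform integrability of the exponentials. Thus (6) becomes

$$\mathbb Ee^{\theta(N-\Delta)}=e^{\theta^2\mathbb EK(\hat h)/2}\,q(\theta)+o(1),\qquad q(\tau):=\mathbb Ee^{\tau(F-\Delta)}.$$

Put $\Lambda=\int_0^1\langle\nabla F(g),\mathbb E_{g'}\nabla F(xg+\sqrt{1-x^2}\,g')\rangle\,dx$. By (G2), $\mathbb E\Lambda=\operatorname{Var}F$ and $q'(\tau)=\tau\,\mathbb E[\Lambda e^{\tau(F-\Delta)}]$. Since $\nabla F$ is $C$-Lipschitz, (G1) gives $\operatorname{Var}\Lambda\le C\,\mathbb E\|\nabla F\|^2\le C\Delta$.

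Cauchy–Schwarz now yields $q'(\tau)=\tau\operatorname{Var}(F)\,q(\tau)+O_t(1)$ for $|\tau|\le|\theta|$. Integrating, $q(\theta)=e^{\theta^2\operatorname{Var}(F)/2}+o(1)$. Hence

$$\mathbb Ee^{t(N-\Delta)/\sqrt\Delta}=e^{t^2\sigma^2/(2\Delta)}+o(1). \tag{10}$$

*Step 2: the variance does not degenerate.* The variables $\hat h_\parallel$ and $\|\hat h_\perp\|$ have bounded variances and means of order $O(\sqrt\Delta)$. Every subsequence therefore has a further subsequence along which $(\hat h_\parallel,\|\hat h_\perp\|)/\sqrt\Delta$ converges in $L^2$ to a constant $(e_\parallel,\rho)$. Let $X=(\xi e_\parallel+\gamma\rho)_+$ and $\beta=\mathbb P(X>0)$. Then

$$\mathbb EX^2=1,\qquad \mathbb EK(\hat h)/\Delta\to\operatorname{Var}(X^2)-4\rho^2,\qquad\mathbb E\|\nabla F\|^2/\Delta\to4\rho^2 .$$

Let $A=\frac12\nabla^2F$ on $V_\perp$, so that $0\preceq A\preceq CI$ almost everywhere. Integration by parts gives $\mathbb E\operatorname{tr}A=\Delta$. Since $\langle g,\nabla F\rangle=2F$, (G3) gives

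$$4\,\mathbb E(\operatorname{tr}A-F)^2=\mathbb E\|\nabla F\|^2+4\,\mathbb E\|A\|_{\rm HS}^2\le C\Delta.$$

Thus $\operatorname{tr}A/\Delta\to1$ in $L^2$.

The optimality conditions at two points $v,v'$, with maximizers $h,h'$, imply

$$2\langle v-v',h-h'\rangle\ge\langle\nabla p^2(h)-\nabla p^2(h'),h-h'\rangle.$$

Consider a point where $g\mapsto\hat h$ is differentiable and nonzero. Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}(x_0,\hat h)$, and put $\beta(h)=\mathbb P(\langle b,h\rangle>0)$. Differentiating in a direction $u\in V_\perp$ gives

$$\langle u,Au\rangle\ge\mathbb E_b\big[\langle b,\partial_u\hat h\rangle^2\,\mathbf 1\{\langle b,\hat h\rangle>0\}\big]\ge\beta(\hat h)\|\Pi Au\|^2 .$$

The last inequality holds because $\Pi b$ is a standard Gaussian independent of $(I-\Pi)b$. Sum over an orthonormal basis. As $\Pi$ removes at most one direction of $V_\perp$, we get $\|A\|_{\rm HS}^2\le\operatorname{tr}A/\beta(\hat h)+C$. On $\{\hat h=0\}$, $A=0$ almost everywhere.

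Since $\beta(\hat h)\ge c$ when $\hat h\ne0$, and $\beta(\hat h)\to\beta$ in probability, $\limsup\mathbb E\|A\|_{\rm HS}^2/\Delta\le1/\beta$. By (G3) and the Cauchy–Schwarz inequality $\sum\alpha_k\ge(\sum k\alpha_k)^2/\sum k^2\alpha_k$,

$$\liminf\frac{\operatorname{Var}F}\Delta\ge\frac{4\rho^4}{\rho^2+1/\beta}.$$

Consequently,

$$\liminf\frac{\sigma^2}\Delta\ge\operatorname{Var}(X^2)-\frac{4\rho^2}{1+\beta\rho^2}. \tag{11}$$

If $\rho=0$, the right side is positive because $\xi$ is not constant. If $\rho>0$, expand $X^2$ in Hermite polynomials of $\gamma$, and let $\alpha_k$ be the squared norms of the components, averaged over $\xi$. Then $\sum k\alpha_k=4\rho^2$ and $\sum k(k-1)\alpha_k=4\beta\rho^4$. The same inequality gives

$$\operatorname{Var}(X^2)\ge\sum_{k\ge1}\alpha_k>\frac{4\rho^2}{1+\beta\rho^2}.$$

It is strict because $X^2$ is not a polynomial in $\gamma$. Thus the right side of (11) is always positive, and $\sigma^2\asymp\Delta$.

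Along any subsequence on which $\sigma^2/\Delta$ converges, (10) and the continuity theorem for moment generating functions show that $(N-\Delta)/\sigma$ is asymptotically standard normal. The same then holds for the whole sequence. The convergence of distribution functions is uniform because $\Phi$ is continuous. ∎

### 5.5 Proof of Theorem 3

Put $a=1-s^2$ and $\kappa_0=\sqrt{1-\eta^2}<s$. We apply Lemma 3 to the compact convex set $B=\{h\in T:\|h\|+sh_\parallel\le1\}$, with $\psi(t)=\int_0^txe^{ax^2/2}dx$.

A point $e\in T$ with $\|e\|+se_\parallel=1$ has

$$e_\parallel=\frac{-\kappa}{1-s\kappa},\qquad\|e_\perp\|=\frac r{1-s\kappa},\qquad r=\sqrt{1-\kappa^2},$$

for some $\kappa\in[-1,\kappa_0]$. The identity

$$(1-s\kappa)^2-ar^2=(s-\kappa)^2 \tag{12}$$

shows that $a\max_{e\in B}\|e_\perp\|^2<1$. Hence $\Psi(T):=\mathbb E\psi(W_B(g))$ is finite.

*Step 1: a change of variables.* Fix $g$, and let $D(g)$ be the integral in Lemma 3 averaged over $(\xi,\gamma)$. In the complex case, $U$ has density $u(1+\mu^{-2})e^{-u^2(1+\mu^{-2})/2}$.

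Where $W(u)=0$, we have $e(u)=0$ and the integrand vanishes. Elsewhere, write $w=W(u)$ and let $\kappa$ correspond to $e(u)$. Then $W'(u)=\kappa/(1-s\kappa)$ almost everywhere. Since $\xi/\nu=U/\mu$,

$$
D(g)=\int_{\{u>0:\,W(u)>0\}}\frac{uw\,j(\kappa)}{1-s\kappa}\,du, \tag{13}
$$

where, for fixed $u,w>0$,

$$
j(\kappa)=\int_0^\infty(1+\mu^{-2})\,\mathcal E(\mu^2)\,\mathbb E(r\gamma-\ell)_+\,d\mu,\qquad \ell=(1-s\kappa)w\mu+\frac{\kappa u}\mu,
$$
$$
\mathcal E(\tau)=\exp\big(\tfrac12aw^2(1+\tau)-\tfrac12u^2(1+1/\tau)\big).
$$

*Step 2: $j$ is affine on $[-1,s)$.* Let $\mathsf n$ be the standard normal density, and define

$$\tau_*=\frac u{(1+s)w},\qquad\mathcal E_*=\mathcal E(\tau_*)=e^{(w^2-(u+sw)^2)/2},\qquad\zeta=\frac{u/\mu-(s-\kappa)w\mu}r .$$

Expanding squares and using (12) gives $\mathcal E(\mu^2)\,\mathsf n(\ell/r)=\mathcal E_*\,\mathsf n(\zeta)$. Direct differentiation gives

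$$
\partial_\kappa\mathbb E(r\gamma-\ell)_+=-\frac\kappa r\,\mathsf n(\ell/r)-\Phi(-\ell/r)\,\partial_\kappa\ell,\qquad
\partial_\kappa^2\mathbb E(r\gamma-\ell)_+=\frac{\zeta^2-1}{r^3}\,\mathsf n(\ell/r).
$$

For an even function $G$, the classical Cauchy–Schlömilch substitution reads

$$
\int_0^\infty(1+\mu^{-2})G(\zeta)\,d\mu=\frac r2\Big(\frac1{(s-\kappa)w}+\frac1u\Big)\int_{\mathbb R}G. \tag{14}
$$

It follows by averaging over the involution $\mu\mapsto u/((s-\kappa)w\mu)$, which sends $\zeta$ to $-\zeta$.

The integrands of $j,j',j''$ have Gaussian decay in $\mu$ at infinity and in $1/\mu$ at zero, locally uniformly in $\kappa\in(-1,s)$. We may therefore differentiate under the integral. Since $\int_{\mathbb R}(x^2-1)\mathsf n(x)\,dx=0$, (14) gives $j''=0$.

To identify $j$, let $\kappa\downarrow-1$. Then $r\to0$, and the limit of $\ell$ is negative exactly when $\mu^2<\tau_*$. Evaluate the first term of $j'$ by (14). Dominated convergence applies to $j$ and to the second term of $j'$, because $a<1$, $r\le1$, and $\ell\ge w\mu-u/\mu$ for $\kappa\le0$. As $\ell$ is affine in $\kappa$, these two limits give

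$$
j(\kappa)=\frac{(1+\kappa)\mathcal E_*}2\Big(\frac1{(1+s)w}+\frac1u\Big)-\int_0^{\sqrt{\tau_*}}(1+\mu^{-2})\,\mathcal E(\mu^2)\,\ell\,d\mu. \tag{15}
$$

*Step 3: the integrand is an exact derivative.* Put $I_k=\int_0^{\tau_*}\tau^k\mathcal E(\tau)\,d\tau$. Since $(1+\kappa)/(1-s\kappa)=1+(1+s)W'$, equation (15) shows that the integrand of (13) is $P_1+P_2W'$, where

$$
P_1=\frac{u+(1+s)w}{2(1+s)}\,\mathcal E_*-\frac{uw^2}2(I_0+I_{-1}),\qquad
P_2=\frac{u+(1+s)w}2\,\mathcal E_*-\frac{u^2w}2(I_{-1}+I_{-2}).
$$

Define

$$P(u,w)=\frac{w^2}2I_0-\frac{\mathcal E_*}{2(1+s)}.$$

Differentiation gives $\partial_uP=P_1$ and

$$\partial_wP=wI_0+\frac{aw^3}2(I_0+I_1)-\frac{w\tau_*\mathcal E_*}2-\frac{(aw-su)\mathcal E_*}{2(1+s)} .$$

Integrating the derivatives of $\mathcal E(\tau)$ and $\tau\mathcal E(\tau)$ over $(0,\tau_*)$ yields

$$aw^2I_0+u^2I_{-2}=2\mathcal E_*,\qquad2I_0+aw^2I_1+u^2I_{-1}=2\tau_*\mathcal E_* .$$

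Substituting these gives $\partial_wP=P_2$. The integrand of (13) is therefore $\frac d{du}P(u,W(u))$.

Since $\mathcal E$ is increasing, $0\le w^2I_0\le uw\,\mathcal E_*$. Thus $P$ extends continuously to the closed quadrant, with

$$P(0,w)=-\frac{e^{aw^2/2}}{2(1+s)},\qquad P(u,0)=-\frac{e^{-u^2/2}}{2(1+s)} .$$

Also $P(u,W(u))\to0$ as $u\to\infty$. Indeed, $2\log\mathcal E_*=-(u-(1-s)w)(u+(1+s)w)$, and $(1-s)W'\le(1-s)\kappa_0/(1-s\kappa_0)<1$.

The zero set of the convex function $W$ is an interval, possibly empty. Since $\mathbb P(\xi>u)=e^{-u^2/2}$, the increment of $P$ along it is $\mathbb P_\xi(W(\xi)=0)/(2(1+s))$. Subtracting this from the total increment gives

$$
D(g)=\frac{e^{aW(0)^2/2}-\mathbb P_\xi(W(\xi)=0)}{2(1+s)}. \tag{16}
$$

*Step 4: iteration.* The vector $g-\xi x_0$ has the law of $-b$. We have $W_B(-b)=0$ exactly when $b$ lies in the dual cone of $T$. Up to a null set, this is the event $T\cap H=\{0\}$. Averaging (16) and using $e^{at^2/2}=1+a\psi(t)$, we obtain

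$$\Psi(T)-\mathbb E\Psi(T\cap H)=\frac{a\Psi(T)+\mathbb P(T\cap H\ne\{0\})}{2(1+s)} .$$

With $z=2/(1+s)$, this is $\Psi(T)=z\,\mathbb E\Psi(T\cap H)+\frac{z^2}4\mathbb P(T\cap H\ne\{0\})$. Iterating,

$$\Psi(T)=\frac{z^2}4\sum_{k=1}^mz^{k-1}\mathbb P(N>k)+z^m\,\mathbb E\Psi(T_m).$$

All terms are nonnegative, so the series converges. The last term is at most $z^m\mathbb P(N>m)\Psi(T)$ and hence tends to zero.

At $s=1$, we have $z=1$ and $F(g)=2W_1^2$, so $\Delta=4\Psi(T)=\mathbb EN-1$. For general $s$, the identity $4(z-1)/z^2=a$ gives

$$\mathbb Ez^{N-1}=1+(z-1)\sum_{k\ge1}z^{k-1}\mathbb P(N>k)=1+a\Psi(T)=\mathbb Ee^{aW_s^2/2}.$$

This is (3). ∎

### 5.6 Computing the phaseless dimension for $\ell_1$ regularization

We prove Corollary 2. Rescale so that $\lambda=1$, and put $l=\log(n/k)$. For large $n$, we have $-u\in\partial L(x_0)$, so $\eta$ is bounded below.

The function $p^\circ(v)$ depends only on $(v_\parallel,\|v_\perp\|)$ and is nondecreasing in the second argument. It is at least $\|v\|/\sqrt2$, and it is Lipschitz on each cone $\{v_\parallel\ge c\|v\|\}$. By (4),

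$$\sqrt{F(g)}=\min_{t\ge0}p^\circ(tu+g_\Omega+r_t),$$

where $r_t$ is $(g+tx_{\rm init})_{\Omega^c}$ soft-thresholded at level $t$. Fix $\epsilon\in(0,1)$ and set $t_\pm=(1\pm\epsilon)\sqrt{2l}$.

- At $t=t_+$, Gaussian tail bounds give $\mathbb E\|g_\Omega+r_t\|^2=O(k)=o(t^2\|u\|^2)$. The objective is therefore $(1+o_{\mathbb P}(1))\,t_+p^\circ(u)$.
- Uniformly for $t\ge t_-$, the objective is at least $p^\circ(tu+g_\Omega)=(1+o_{\mathbb P}(1))\,t\,p^\circ(u)$.
- For all $t\le t_-$ and large $n$, each $j\notin\Omega$ with $|g_j|\ge(1-\epsilon/2)\sqrt{2l}$ contributes at least one to $\|r_t\|^2$. The number of such indices is binomial, and its mean divided by $kl$ tends to infinity. With probability tending to one, this range therefore contains no minimizer.

Letting $\epsilon\downarrow0$ shows that $\sqrt{F(g)}/(\sqrt{2l}\,p^\circ(u))\to1$ in probability. Since $\sqrt{F(g)}-\sqrt\Delta=O_{\mathbb P}(1)$ by (G1), the formula for $\Delta$ follows. Theorem 1 then gives $N/\Delta\to1$ in probability. ∎
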